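# A short proof of the Edgeworth expansion in nonparametric errors-in-variables regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** The theory of bootstrap confidence bands in errors-in-variables regression developed by Delaigle, Hall and Jamshidi (2015) rests on an Edgeworth expansion for the deconvolution kernel estimator. We give a short proof of that expansion under their conditions, which are designed for ordinary smooth measurement errors, a bounded regression function, and regression errors that have four moments and satisfy Cramér's condition. The remainder and the uniformity are theirs. The proof reduces the problem to one sum of independent scalar variables, and the only non-elementary result it quotes is Esseen's smoothing inequality. One coefficient in the statement, as it appears in the authors' manuscript, has to be corrected, and we show by example that the statement is otherwise false.

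**Key words:** Cornish–Fisher expansion, Cramér's condition, deconvolution, kernel methods, measurement error, ratio estimator, smoothing inequality.

**Short title:** Edgeworth expansion

## 1 Introduction

Edgeworth expansions are the usual means of assessing the coverage accuracy of bootstrap confidence intervals. For kernel estimators computed from error-free data they are well developed; see for example Hall (1991, 1992a, 1992b) and Calonico et al. (2018, 2022). For covariates observed with error, Delaigle, Hall and Jamshidi (2015), henceforth DHJ, gave in their Theorem 5.1 an expansion for the estimator of Fan and Truong (1993), and used it to justify pointwise bands. Kato and Sasaki (2019) later constructed simultaneous bands by a different method, based on Gaussian approximation.

The estimator is a ratio of two sums. The standard treatment of such a statistic, which goes back to Bhattacharya and Ghosh (1978), is to expand the joint distribution of the sums, approximate the statistic by a polynomial in them, and transfer the expansion to that polynomial. For kernel estimators this calls for a multivariate expansion for triangular arrays, and for a multivariate version of Cramér's condition. We show that none of these steps is needed here. Outside an event of negligible probability, the ratio lies below a given level exactly when a certain scalar sum is nonpositive. A one-term expansion for that sum yields all three correction terms for the ratio.

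The ingredients are classical. The reduction of a ratio to a linear combination is due to Geary (1930) and Fieller (1932); see also Hinkley (1969) and, for its use in saddlepoint approximation, Daniels (1954) and Broda and Kan (2016). Versions of Cramér's condition for kernel sums, with a gap proportional to the bandwidth, appear in Hall (1991, 1992a). Comparison of a power $\psi^n$ of a characteristic function with $e^{n(\psi-1)}$ is the method of accompanying laws (Gnedenko and Kolmogorov, 1954). One-term expansions with error bounds go back to Cramér and to Esseen (1945). Derumigny et al. (2022) give explicit bounds that apply to triangular arrays, but we prove the bound we need directly.

The only earlier proof of the theorem known to us is in the supplement to DHJ, who describe their proofs as technical. We have not had access to that supplement, so our comparison is with the standard treatment above and not with its text. Our references to DHJ are to the authors' manuscript in the University of Melbourne repository.

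This paper does three things. (1) It proves the expansion, with one coefficient corrected, under DHJ's conditions and with their remainder and uniformity; see Section 3.1 and Appendix B.1. (2) It shows that the bound holds for every sample size, without their assumptions on the derivative of the error density and on the rate at which the bandwidth decreases; see Section 3.1. (3) It shows that the correction is necessary; see Section 3.2.

## 2 Model and outline of the argument

### 2.1 Model and estimator

The data $(W_j,Y_j)$, $1\le j\le n$, are independent copies of
$$W=X+U,\qquad Y=g(X)+V, \tag{2.1}$$
where $X$, $U$ and $V$ are independent, $X$ and $U$ have densities $f_X$ and $f_U$, $E(V)=0$ and $E(V^2)=\sigma^2$. The characteristic function $\phi_U$ of $U$ is assumed to have no real zeros. Given a bandwidth $h$ and a kernel $K$ with Fourier transform $\phi_K$, let
$$K_U(u)=\frac1{2\pi}\int e^{-itu}\frac{\phi_K(t)}{\phi_U(t/h)}\,dt,$$
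$$\hat f_X(x)=\frac1{nh}\sum_{j=1}^nK_U\Big(\frac{x-W_j}h\Big),\qquad \hat a(x)=\frac1{nh}\sum_{j=1}^nY_jK_U\Big(\frac{x-W_j}h\Big).$$
The estimator is $\hat g=\hat a/\hat f_X$, defined arbitrarily when $\hat f_X=0$. Replacing $K$ by $-K$ does not change $\hat g$, and we choose the sign so that $\int K>0$.

The point $x$ ranges over a compact interval $\mathcal I$ and is usually suppressed. Put
$$N=nh,\qquad s^2=\frac1N\int K_U^2,\qquad \delta=\frac{s}{|E\hat f_X|},\qquad g_1=\frac{E\hat a}{E\hat f_X},\qquad L_0=\frac{K_U}{(\int K_U^2)^{1/2}}.$$
Write $L=L_0\{(x-W)/h\}$, $R=Y-g_1$ and $\bar R=g(X)-g_1$, and define
$$A_0^2=h^{-1}E\{(\bar R^2+\sigma^2)L^2\},\qquad A_1=h^{-1}E(L^2),$$
$$A_2=h^{-1}E[\{\bar R^3+E(V^3)\}L^3],\qquad a_r=h^{-1}E(\bar RL^r).$$
These are the integrals (5.4)–(5.7) of DHJ, because $(X,(x-W)/h)$ has density $hf_U(x-q-hu)f_X(q)$ at $(q,u)$. Since $R=\bar R+V$, with $V$ centred and independent of $(\bar R,L)$,
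$$h^{-1}E(RL^2)=a_2,\qquad h^{-1}E(R^2L^2)=A_0^2,\qquad h^{-1}E(R^3L^3)=A_2+3\sigma^2a_3. \tag{2.2}$$
The distribution function to be expanded is
$$P_1(w)=P(\hat g-g_1\le \delta A_0w).$$

### 2.2 Reduction to a single sum

Let $(R_j,L_j)$ be the value of $(R,L)$ for the $j$th observation. When $\hat f_X>0$,
$$\hat g-g_1\le\delta A_0w\iff\sum_{j=1}^n\xi_j\le0,\qquad\text{where }\ \xi_j=N^{-1/2}\Big(\frac{R_j}{A_0}-\delta w\Big)L_j. \tag{2.3}$$
This separates the two small quantities in the problem. The effective sample size $N$ governs the departure of $\sum\xi_j$ from normality, and gives a skewness term of size $N^{-1/2}$. The terms in $\delta$ and $\delta^2$ arise only because $nE(\xi_1^2)$ is a quadratic in $\delta w$.

The smoothness that the expansion requires comes from $V$ alone. Conditioning on $(X,U)$ gives a single bound for the characteristic function of $\xi_1$, valid at all frequencies.

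## 3 Theoretical properties

### 3.1 Expansions of the distribution and its quantiles

Conditions A, B and C are those of DHJ, and are listed in Appendix A. Let $\Phi$ and $\phi$ be the standard normal distribution function and density, put $\rho=a_2/A_0$, and define
$$p_1(w)=\rho w^2,\qquad p_2(w)=\tfrac12\{\rho^2(3-w^2)-A_1\}w^3,\qquad p_3(w)=\frac{A_2+3\sigma^2a_3}{6A_0^3}(1-w^2),$$
$$Q(w)=\Phi(w)+\{\delta p_1(w)+\delta^2p_2(w)+N^{-1/2}p_3(w)\}\phi(w),\qquad \Delta=\delta^3+N^{-1}+\delta N^{-1/2}.$$

**Theorem 3.1.** *Assume Conditions A and B, and parts (C1) and (C2) of Condition C. For each $B_2>0$ there are $B_1,H_0>0$ such that*
$$|P_1(w)-Q(w)|\le B_1\Delta \tag{3.1}$$
*whenever $n\ge1$, $0<h\le H_0$, $x\in\mathcal I$ and $|w|\le B_2$. The constants $B_1$ and $H_0$ are determined by $B_2$, $K$, the laws of $U$ and $V$, and the quantities $C_4,\dots,C_9$, $\epsilon$ and $|\mathcal I_1|$ in Condition B. If $V$ is normal, or if $V$ or $-V$ is a centred gamma variable, they depend on the law of $V$ only through $C_2$ and $C_3$.*

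The theorem can be inverted in the usual way. Let $z_\alpha=\Phi^{-1}(\alpha)$, let $w_\alpha$ be any $\alpha$-quantile of $P_1$, and put $p_4(w)=\frac12\rho^2(4-w^2)w^3$.

**Corollary 3.1.** *Make the assumptions of Theorem 3.1, and let $0<B_2\le\frac12$. There are $B_1,H_0,\delta_0>0$, with the dependence described there, such that*
$$\big|w_\alpha-\{z_\alpha-\delta p_1(z_\alpha)-\delta^2p_2(z_\alpha)-N^{-1/2}p_3(z_\alpha)+\delta^2p_4(z_\alpha)\}\big|\le B_1\Delta \tag{3.2}$$
*whenever $0<h\le H_0$, $x\in\mathcal I$, $\delta\le\delta_0$ and $B_2\le\alpha\le1-B_2$.*

Under DHJ's bandwidth condition (C4), the restrictions on $h$ and $\delta$ hold for all large $n$.

### 3.2 The second polynomial

The polynomials $p_1$, $p_3$ and $p_4$ agree with those of DHJ. In place of $p_2$ their manuscript has
$$\tilde p_2(w)=\tfrac12\{\rho^2(1-w^2)-A_1\}w^3=p_2(w)-\rho^2w^3.$$
The difference cannot be absorbed into the remainder. Let $\tilde Q$ denote $Q$ with $p_2$ replaced by $\tilde p_2$.

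**Proposition 3.1.** *Let $X$ and $V$ be standard normal, $g(q)=1-\cos q$, $\phi_U(t)=(1+t^2)^{-2}$, $\phi_K(t)=(1-t^2)_+^3$, $\mathcal I=[-1,1]$ and $h=n^{-1/13}$. Then Conditions A, B and C hold. At $x=0$, as $n\to\infty$,*
$$|P_1(1)-\tilde Q(1)|\asymp n^{-4/13},\qquad\text{whereas}\qquad\Delta\asymp n^{-6/13}.$$

**Remark 1.** The coefficient can be checked in a degenerate case. Let $Z$ be standard normal and consider the ratio $Z/(1+\delta\rho Z)$, which corresponds to $A_1=\rho^2$. Up to an exponentially small error, its distribution function is
$$\Phi\Big(\frac{w}{1-\delta\rho w}\Big)=\Phi(w)+\{\delta\rho w^2+\tfrac12\delta^2\rho^2(2-w^2)w^3\}\phi(w)+O(\delta^3),$$
which agrees with $p_2$ and not with $\tilde p_2$.

**Remark 2.** The corrected $p_2$ is still an odd quintic, and the expansion still involves the law of $V$ only through its first three moments. These are the features on which the discussion in Section 5 of DHJ draws.

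## References

- Bhattacharya, R.N. and Ghosh, J.K. (1978). On the validity of the formal Edgeworth expansion. *Ann. Statist.*, **6**, 434–451.
- Broda, S.A. and Kan, R. (2016). On distributions of ratios. *Biometrika*, **103**, 205–218.
- Calonico, S., Cattaneo, M.D. and Farrell, M.H. (2018). On the effect of bias estimation on coverage accuracy in nonparametric inference. *J. Amer. Statist. Assoc.*, **113**, 767–779.
- Calonico, S., Cattaneo, M.D. and Farrell, M.H. (2022). Coverage error optimal confidence intervals for local polynomial regression. *Bernoulli*, **28**, 2998–3022.
- Daniels, H.E. (1954). Saddlepoint approximations in statistics. *Ann. Math. Statist.*, **25**, 631–650.
- Delaigle, A., Hall, P. and Jamshidi, F. (2015). Confidence bands in non-parametric errors-in-variables regression. *J. Roy. Statist. Soc. Ser. B*, **77**, 149–169. Authors' manuscript: hdl.handle.net/11343/116316.
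- Derumigny, A., Girard, L. and Guyonvarch, Y. (2022). Explicit non-asymptotic bounds for the distance to the first-order Edgeworth expansion. arXiv:2101.05780.
- Esseen, C.-G. (1945). Fourier analysis of distribution functions. *Acta Math.*, **77**, 1–125.
- Fan, J. and Truong, Y.K. (1993). Nonparametric regression with errors in variables. *Ann. Statist.*, **21**, 1900–1925.
- Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd edn. Wiley, New York.
- Fieller, E.C. (1932). The distribution of the index in a normal bivariate population. *Biometrika*, **24**, 428–440.
- Geary, R.C. (1930). The frequency distribution of the quotient of two normal variates. *J. Roy. Statist. Soc.*, **93**, 442–446.
- Gnedenko, B.V. and Kolmogorov, A.N. (1954). *Limit Distributions for Sums of Independent Random Variables*. Addison-Wesley, Cambridge, MA.
- Hall, P. (1991). Edgeworth expansions for nonparametric density estimators, with applications. *Statistics*, **22**, 215–232.
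- Hall, P. (1992a). *The Bootstrap and Edgeworth Expansion*. Springer, New York.
- Hall, P. (1992b). On bootstrap confidence intervals in nonparametric regression. *Ann. Statist.*, **20**, 695–711.
- Hinkley, D.V. (1969). On the ratio of two correlated normal random variables. *Biometrika*, **56**, 635–639.
- Kato, K. and Sasaki, Y. (2019). Uniform confidence bands for nonparametric errors-in-variables regression. *J. Econometrics*, **213**, 516–555.
- Stefanski, L. and Carroll, R.J. (1990). Deconvoluting kernel density estimators. *Statistics*, **21**, 169–184.

## A Conditions

The labels follow DHJ. The constants $C_2,\dots,C_9$ are positive and finite, and $0<\epsilon\le1$.

**Condition A.** The kernel $K$ is even, $\int(1+u^2)|K(u)|\,du<\infty$, $\phi_K$ has compact support, and $\int K\ne0$.

**Condition B.**

- (B1) $E(V)=0$, $E(V^2)\ge C_2$ and $E(V^4)\le C_3$, and the characteristic function of $V$ obeys $\limsup_{|t|\to\infty}|\phi_V(t)|\le C_1<1$.
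- (B2) $f_X\le C_5$ everywhere. For $x\in\mathcal I$ and real $u$, $f_X(x)\ge C_4$ and $|f_X(x+u)-f_X(x)|\le C_6|u|^\epsilon$.
- (B3) $|g|\le C_7$ everywhere. For $x\in\mathcal I$ and real $u$, $|g(x+u)-g(x)|\le C_8|u|^\epsilon$.
- (B4) $f_X(x-q)f_U(q)\ge C_9$ for $x\in\mathcal I$ and $q$ in an interval $\mathcal I_1$ of length $|\mathcal I_1|>0$.

**Condition C.**

- (C1) Uniformly in all sufficiently small $h$, $L_0$ is bounded and $\int_{u>u_0}L_0^2\to0$ as $u_0\to\infty$.
- (C2) As $h\to0$, $L_0$ converges uniformly on compact sets to a function $\ell$ that is bounded away from zero on some interval of positive length.
- (C3) $f_U$ and $f_U'$ are bounded.
- (C4) $h+s=O(n^{-\eta})$ for some $\eta>0$.

Conditions (C1) and (C2) involve only $K$ and the law of $U$. The proof of Theorem 3.1 does not use the second part of (B3) or the second part of (C1).

## B Proofs

Below, $c$ and $C$ are positive constants that may change from one appearance to the next. They, the constants in $O(\cdot)$ terms, and the threshold $H_0\le1$ implicit in "small $h$" have only the dependence allowed in Theorem 3.1.

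We use Esseen's smoothing inequality in the form given by Feller (1971, Section XVI.3, Lemma 2). Let $F$ be a distribution function with mean zero and characteristic function $\chi$. Let $G$ have limits 0 and 1 at $-\infty$ and $+\infty$, and a bounded, integrable derivative whose Fourier transform $\gamma$ is continuously differentiable, with $\gamma(0)=1$ and $\gamma'(0)=0$. Then, for every $T>0$,
$$\sup|F-G|\le\frac1\pi\int_{-T}^T\frac{|\chi(t)-\gamma(t)|}{|t|}\,dt+\frac{24\sup|G'|}{\pi T}. \tag{B.1}$$

### B.1 Proof of Theorem 3.1

**Step 1: Consequences of the conditions.** Fourier inversion gives the identity $E[K_U\{(x-W)/h\}\mid X]=K\{(x-X)/h\}$ of Stefanski and Carroll (1990). Hence, for small $h$,
$$E\hat f_X=\int K(u)f_X(x-hu)\,du\ge C_4\int K-C_6h^\epsilon\int|u|^\epsilon|K(u)|\,du\ge c,$$
and $|E\hat a|\le C_5C_7\int|K|$. Thus $|g_1|\le C$ and $|\bar R|\le C$.

The density $f_W=f_X*f_U$ is at most $C_5$, and $f_W(x)\ge C_9|\mathcal I_1|$ by (B4). Moreover,
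$$|f_W(x-y)-f_W(x)|\le C_5\int|f_U(q-y)-f_U(q)|\,dq\to0\quad\text{as }y\to0.$$
Now $A_1=\int L_0^2(u)f_W(x-hu)\,du$ and $\int L_0^2=1$. By (C2), $|L_0|\ge c$ on a fixed bounded interval for small $h$. Therefore $c\le A_1\le C_5$. Using also (C1), (B1) and $A_0^2\ge\sigma^2A_1$, we obtain
$$|L|\le C,\qquad c\le A_0,A_1\le C,\qquad h^{-1}E\{(1+R^4)L^2\}\le C. \tag{B.2}$$

Next we show that
$$1-|\phi_V(t)|\ge c\min(t^2,1)\quad\text{for all real }t. \tag{B.3}$$
If $V'$ is an independent copy of $V$, then
$$|\phi_V(t)|^2=E\cos\{t(V-V')\}\le1-C_2t^2+C_3t^4/3.$$
So $|\phi_V(t)|\le1-C_2t^2/3$ for $|t|\le t_0=(C_2/C_3)^{1/2}$. In the normal and gamma cases, $|\phi_V(t)|$ has the form $e^{-\sigma^2t^2/2}$ or $(1+\theta^2t^2)^{-k/2}$ and decreases in $|t|$. Then (B.3) follows, with $c$ depending only on $C_2$ and $C_3$. In general, $|\phi_V(t)|<1$ for $t\ne0$, since otherwise $|\phi_V|$ would be periodic, contrary to (B1). Continuity and (B1) then give $\sup_{|t|\ge t_0}|\phi_V(t)|<1$, and (B.3) follows again. This is the only place where the law of $V$ affects the constants other than through $C_2$ and $C_3$.

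By (2.2) and (B.2), the coefficients of $p_1,p_2,p_3$ are bounded. If $\delta>1$ or $N<2$, then $\Delta\ge\frac12$ and the left side of (3.1) is at most $C(1+\delta^2+N^{-1/2})\le C\Delta$. We may therefore assume that $\delta\le1$ and $n\ge N\ge2$.

**Step 2: Removing the denominator.** The variable $D=\hat f_X/s=N^{-1/2}\sum L_j$ has mean $1/\delta$, and
$$E(D-ED)^4\le3A_1^2+16nN^{-2}E(L^4)\le C.$$
Markov's inequality gives $P(\hat f_X\le0)\le C\delta^4$. So, by (2.3),
$$P_1(w)=P\Big(\sum\xi_j\le0\Big)+O(\delta^4). \tag{B.4}$$

Put $\mu_r=nE(\xi_1^r)$. The definition of $g_1$ says that $E(RL)=0$. Together with $ED=1/\delta$, (2.2) and (B.2), this gives
$$\begin{aligned}\mu_1&=-w,&\mu_2&=1-2\rho\delta w+A_1\delta^2w^2,\\ \mu_3&=N^{-1/2}\{(A_2+3\sigma^2a_3)A_0^{-3}+O(\delta)\},\qquad&\mu_4&\le C/N.\end{aligned} \tag{B.5}$$
Conditioning on $(X,U)$ shows that $\mu_2\ge\sigma^2A_1/A_0^2$. Hence $c\le\mu_2\le C$.

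**Step 3: Expansion for the sum.** Let $\psi=\psi(t)=E(e^{it\xi_1})$. Conditioning on $(X,U)$ again, we have $|\psi|\le E|\phi_V(tLA_0^{-1}N^{-1/2})|$. By (B.3), and since $|L|$ and $A_0$ are bounded,
$$n(1-|\psi|)\ge cn\,E\min(t^2L^2/N,1)\ge cn\,E(L^2)\min(t^2/N,1)=cA_1\min(t^2,N).$$
Put
$$\lambda=n(\psi-1),\qquad\lambda_0=i\mu_1t-\tfrac12\mu_2t^2,\qquad m=c\min(t^2,N).$$
If $c$ is small enough then, for all real $t$, both $\lambda$ and $\lambda_0$ have real part at most $-m$. Also, both $|\psi|$ and $|e^{\psi-1}|$ are at most $e^{|\psi|-1}\le e^{-m/n}$.

Taylor's formula along the segment joining complex numbers $a$ and $b$ gives
$$|e^b-e^a(1+b-a)|\le\tfrac12|b-a|^2e^{\max(\operatorname{Re}a,\operatorname{Re}b)}.$$
We apply this with $(a,b)=(0,\psi-1)$ and with $(a,b)=(\lambda_0,\lambda)$, and obtain
$$|\psi^n-e^\lambda|\le n|\psi-e^{\psi-1}|\,e^{-m(n-1)/n}\le\frac{|\lambda|^2}{2n}e^{-m/2},$$
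$$|e^\lambda-e^{\lambda_0}(1+\lambda-\lambda_0)|\le\tfrac12|\lambda-\lambda_0|^2e^{-m}.$$
Taylor expansion of $e^{it\xi_1}$, with the Cauchy–Schwarz bound $(nE|\xi_1|^3)^2\le\mu_2\mu_4$, gives
$$|\lambda|\le|\mu_1t|+\mu_2t^2,\qquad|\lambda-\lambda_0|^2\le\mu_2\mu_4t^6,\qquad|\lambda-\lambda_0-\tfrac16\mu_3(it)^3|\le\mu_4t^4.$$
Since $n\ge N$ and $\mu_4\le C/N$, the last three displays show that, for all real $t$,
$$\big|\psi^n-e^{\lambda_0}\{1+\tfrac16\mu_3(it)^3\}\big|\le CN^{-1}(t^2+t^6)e^{-m/2}. \tag{B.6}$$

Let $\tau=\mu_2^{1/2}$. In (B.1), take $T=N$, let $F$ be the distribution function of $\sum\xi_j-\mu_1$, and let
$$G(y)=\Phi(y/\tau)+\frac{\mu_3}{6\tau^3}\Big(1-\frac{y^2}{\tau^2}\Big)\phi(y/\tau).$$
Then $|G'|\le C$ and $\gamma(t)=e^{-\mu_2t^2/2}\{1+\frac16\mu_3(it)^3\}$, so $|\chi-\gamma|$ equals the left side of (B.6). For $|t|\le N$ we have $\min(t^2,N)\ge|t|-1$. Therefore
$$\sup|F-G|\le\frac CN\int_{-\infty}^\infty(|t|+|t|^5)e^{-c|t|}\,dt+\frac CN\le\frac CN.$$
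As $\mu_1=-w$, the probability on the right of (B.4) is $F(w)$. Thus
$$P_1(w)=G(w)+O(\delta^4+N^{-1}). \tag{B.7}$$

**Step 4: The polynomials.** Since $c\le\mu_2\le C$, we may expand $\mu_2^{-1/2}$ about $\mu_2=1$. By (B.5),
$$w/\tau=w+d,\qquad d=\delta\rho w^2+\tfrac12\delta^2(3\rho^2-A_1)w^3+O(\delta^3).$$
Consequently
$$\Phi(w/\tau)=\Phi(w)+(d-\tfrac12wd^2)\phi(w)+O(\delta^3)=\Phi(w)+\{\delta p_1(w)+\delta^2p_2(w)\}\phi(w)+O(\delta^3).$$
By (B.5) and $\tau^{-1}=1+O(\delta)$, the second term of $G(w)$ is $N^{-1/2}p_3(w)\phi(w)+O(\delta N^{-1/2})$. Substituting in (B.7) proves (3.1). ∎

### B.2 Proof of Corollary 3.1

Parseval's identity and $|\phi_U|\le1$ give $\int K_U^2\ge\int K^2$. Also $E\hat f_X\le C$. Hence $N^{-1/2}\le C\delta$, and $\Delta\le C\delta^2$ when $\delta\le1$.

Write $z=z_\alpha$, and write $z+d$ for the expression in braces in (3.2), so that $d=-\delta p_1(z)+O(\delta^2+N^{-1/2})$. With all polynomials evaluated at $z$, Taylor expansion gives
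$$\begin{aligned}Q(z+d)&=\alpha+\phi(z)\{d-\tfrac12zd^2+\delta p_1+\delta d(p_1'-zp_1)+\delta^2p_2+N^{-1/2}p_3\}+O(\Delta)\\&=\alpha+\delta^2\phi(z)\{p_4-p_1p_1'+\tfrac12zp_1^2\}+O(\Delta).\end{aligned}$$
The last expression in braces is zero, so $Q(z+d)=\alpha+O(\Delta)$.

For small $\delta$ we have $Q'\ge c$ on $[z-1,z+1]$. Apply Theorem 3.1 on that interval. Taking $B_1$ large, and then $\delta_0$ so small that $|d|+B_1\Delta\le1$, we obtain
$$P_1(z+d-B_1\Delta)<\alpha<P_1(z+d+B_1\Delta).$$
Since $P_1$ is nondecreasing, (3.2) follows. ∎

### B.3 Proof of Proposition 3.1

Here $f_U(u)=\frac14(1+|u|)e^{-|u|}$, and integration by parts shows that $K(u)=O(u^{-4})$. Conditions A, B and (C3) follow directly.

Since $1/\phi_U(t/h)=(1+t^2/h^2)^2$,
$$h^4K_U=K^{(4)}-2h^2K''+h^4K.$$
The functions $K$, $K''$ and $K^{(4)}$ are bounded, continuous and square integrable, and $K^{(4)}(0)>0$. Thus $\int K_U^2\asymp h^{-8}$, and $L_0\to K^{(4)}/\|K^{(4)}\|_2$ uniformly. For small $h$ we also have $|L_0|\le C(|K|+|K''|+|K^{(4)}|)$. This gives (C1) and (C2).

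As $N=h^{-12}$, we have $\delta\asymp s\asymp h^2$. So (C4) holds, and $\Delta\asymp h^6=n^{-6/13}$.

At $x=0$ we have $g_1\to g(0)=0$, and dominated convergence gives
$$a_2=\iint\{g(q)-g_1\}L_0^2(u)f_U(-q-hu)\phi(q)\,dq\,du\to\int(1-\cos q)f_U(q)\phi(q)\,dq>0.$$
By (B.2), $\rho\asymp1$. Theorem 3.1 now yields
$$P_1(1)-\tilde Q(1)=\delta^2\rho^2\phi(1)+O(\Delta)\asymp h^4=n^{-4/13}.\qquad∎$$
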